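\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\mbf}{\mathbf}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A direct proof of a corrected Lyapunov criterion\\
for coherent feedback $H^\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that four Lyapunov equations settle the
coherent feedback $H^\infty$ problem considered by Zhang and Petersen. As in
their work, the plant is a linear quantum system whose two channels have
orthogonal feedthrough matrices and no invariant zeros on the imaginary axis,
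and the controller may use additional vacuum inputs. Their main theorem is
false as printed, for two independent reasons, and we give a counterexample
for each. We prove the corrected theorem in a stronger form: a controller
exists if and only if one matrix, assembled from the four Lyapunov solutions,
is positive definite. The controller is explicit, and a single completion of
squares yields both internal stability and the strict norm bound. No Riccati
equation, bounded real lemma or interpolation theorem is used. The result is
illustrated on an empty cavity and a degenerate parametric amplifier.
\end{abstract}

\noindent\textit{Key words:} Linear quantum systems; coherent feedback;
$H^\infty$ control; Lyapunov equations; Pick matrix.

\section{Introduction}

In coherent feedback, one quantum system controls another through travelling
fields, with no measurement in the loop. For cavities, parametric amplifiers
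and many other optical devices the Heisenberg equations are linear, so
disturbance attenuation can be posed as an $H^\infty$ problem.

An early transfer function treatment is Ref.~\cite{YK03}. James, Nurdin and
Petersen \cite{JNP08} developed the state-space theory, in which the
controller comes from the two algebraic Riccati equations (AREs) of
Refs.~\cite{DGKF89,PAJ91}. They also showed how added vacuum noise makes a
designed controller physically realizable; see also Ref.~\cite{VP17}.
Recently, Zhang and Petersen \cite{ZP26} observed that, for plants with square
feedthrough matrices, the two AREs are governed by a single matrix $A_x$.
Their main result, \cite[Theorem~7]{ZP26}, is a sufficient condition for
solvability in terms of four Lyapunov equations.

In classical language this is a one-block problem, and we know of three routes
to criteria of this kind. The first, taken in Ref.~\cite{ZP26}, starts from
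the two-ARE theorem, constructs the Riccati solutions from Lyapunov solutions
as in Ref.~\cite{P89}, and estimates the spectral radius of their product.
Ref.~\cite{CSL92} computes the optimal level of classical problems in a
similar way. The second uses the Youla parametrization to pass to bitangential
Nevanlinna--Pick interpolation, and then applies the solution theory of that
problem \cite{LA88,BGR90,BB16}. The third uses the bounded real lemma and
elimination of variables \cite{GA94}, and then reduces the resulting matrix
inequalities, as is done for scalar signals in Ref.~\cite{WES19}. Each route
rests on a general synthesis or interpolation theorem.

The contribution of this paper is a proof that needs no such theorem. We write
down the controller and check that every nonzero closed-loop solution
proportional to $e^{st}$, $\operatorname{Re}s\ge0$, has output smaller than
$\gamma$ times its input. This one fact contains both stability and
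attenuation. The only tools are invariant subspaces and the unique solvability
of Lyapunov equations. The converse, which is not part of
\cite[Theorem~7]{ZP26}, follows from one test input.

The statement of \cite[Theorem~7]{ZP26} cannot be proved as printed. One
inequality is inverted incorrectly, and one structural hypothesis is too weak
(Remark~\ref{rem:printed}). Under the same standing assumption, that $A_x$ has
no imaginary eigenvalue, Theorem~\ref{thm:main} gives a necessary and
sufficient condition. It contains the corrected statement
(Corollary~\ref{cor:ZP}), and it supplies a controller in every case in which
the printed conclusion is true.

Several ingredients are borrowed. The matrix $\Gamma$ below is a bitangential
Pick matrix, and the identity \eqref{eq:key} is its block Lyapunov equation,
from Ball, Gohberg and Rodman \cite{BGR90}; see
\cite[Eqs.~(1.18), (2.19)]{BB16}. The controller is the central controller of
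Refs.~\cite{DGKF89,PAJ91} in another form. Testing a loop with a past input
that the controller cannot see is also a familiar idea in $H^\infty$ theory.
Thus the criterion is of classical type. What we add is the direct
verification, the corrected quantum statement and the counterexamples.

Section~\ref{sec:QLS} recalls the model. Section~\ref{sec:general} contains
the main theorem and its proof, and Section~\ref{sec:passive} specializes it
to passive plants with zero Hamiltonian. Examples, including the two
counterexamples, are in Section~\ref{sec:examples}, and
Section~\ref{sec:concl} concludes.

\medskip
\noindent\textit{Notation.}
We write $J_k=\left[\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right]$,
and $J$ for $J_n$. For $X\in\mathbb R^{2k\times2r}$, put
$X^\sharp=J_r^\top X^\top J_k$. The symbols $\dagger$, $|\cdot|$, $\|\cdot\|$
and $\smin$ stand for the conjugate transpose, the Euclidean norm, the largest
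singular value and the smallest singular value. Blocks of size zero are
omitted, together with any condition that involves them.

\section{Quantum linear systems}\label{sec:QLS}

In real quadratures, $n$ oscillators coupled to $m$ fields obey
\begin{equation}\label{eq:sys}
\dot{\mbf x}=A\mbf x+B\mbf u,\quad \mbf y=C\mbf x+D\mbf u,\qquad
A=JH-\tfrac12C^\sharp C,\quad B=-C^\sharp D .
\end{equation}
The Hamiltonian matrix $H$ is any real symmetric $2n\times2n$ matrix, the
coupling $C$ is any real $2m\times 2n$ matrix, and $D$ is orthogonal and
symplectic \cite{JNP08,ZP26}. A system of this form is \emph{physically
realizable}. When $D=I$, this amounts to
\begin{equation}\label{eq:PR}
A+A^\sharp+BB^\sharp=0,\qquad C=-B^\sharp .
\end{equation}
Expectations, written in italics, satisfy the same linear equations, and
vacuum inputs have zero mean. Stability and transfer matrices refer to these
mean dynamics.

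The following fact is known \cite{JNP08,VP17}. We include a short proof.

\begin{prop}\label{prop:PR}
Let $A_K,B_K,C_K$ be real matrices of compatible even dimensions. Then
\begin{equation}\label{eq:K}
\dot x_K=A_Kx_K+B_Ky,\qquad u=C_Kx_K
\end{equation}
is the mean dynamics of a physically realizable system whose remaining inputs
are in the vacuum state.
\end{prop}

\begin{proof}
Let $A_K$ have size $2r$. The matrix
$\Xi=(A_K+A_K^\sharp+B_KB_K^\sharp+C_K^\sharp C_K)J_r$ is skew-symmetric. Hence
$B_v=[\,I\ \ \Xi/2\,]$ satisfies
$B_vB_v^\sharp J_r=B_vJ_{2r}B_v^\top=-\Xi$. With vacuum inputs $\mbf w_2$ and
$\mbf v$, take
\[
\dot{\mbf x}_K=A_K\mbf x_K+B_K\mbf y-C_K^\sharp\mbf w_2+B_v\mbf v,\qquad
\mbf u=C_K\mbf x_K+\mbf w_2,
\]
with unused outputs $\mbf y-B_K^\sharp\mbf x_K$ and
$\mbf v-B_v^\sharp\mbf x_K$. This system satisfies Eq.~\eqref{eq:PR}.
\end{proof}

\section{Coherent feedback $H^\infty$ control: the general case}
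\label{sec:general}

The plant is that of Ref.~\cite{ZP26}. It has $n$ oscillators, a disturbance
$w$, a control input $u$, and mean dynamics
\begin{equation}\label{eq:plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w,
\end{equation}
where $D_{12}$ and $D_{21}$ are orthogonal and
\[
A=JH-\tfrac12C_1^\sharp C_1-\tfrac12C_2^\sharp C_2,\qquad
B_1=-C_2^\sharp D_{21},\qquad B_2=-C_1^\sharp D_{12}.
\]

\begin{defn}\label{def:adm}
Let $\gamma>0$. A quantum controller with mean dynamics \eqref{eq:K}
\emph{achieves the level $\gamma$} if the closed loop
\eqref{eq:K}--\eqref{eq:plant} is Hurwitz stable and
$\|T_{w\to z}\|_\infty<\gamma$. As in \cite[Remark~10]{ZP26}, additional
vacuum inputs are allowed.
\end{defn}

By Proposition~\ref{prop:PR}, it suffices to find $A_K,B_K,C_K$ with $A_K$ of
even size. Taking $D_{12}u$ and $D_{21}w$ as the inputs changes neither
$B_1B_1^\top$, $B_2B_2^\top$ nor the closed-loop norm. We therefore set
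$D_{12}=I$ and $D_{21}=I$.

Define
\[
A_x=A-B_2C_1=JH+\tfrac12C_1^\sharp C_1-\tfrac12C_2^\sharp C_2,\qquad
A_y=A-B_1C_2=JH-\tfrac12C_1^\sharp C_1+\tfrac12C_2^\sharp C_2 .
\]
Eliminating $u$ or $w$ from the state equation gives
\begin{equation}\label{eq:two}
\dot x=A_xx+B_1w+B_2z=A_yx+B_1y+B_2u .
\end{equation}
Since $(JH)^\sharp=-JH$, we have $A_y=-A_x^\sharp$, as noted in
Ref.~\cite{ZP26}. Together with the formulas for $B_1$ and $B_2$, this gives
\begin{equation}\label{eq:quantum}
A_yJ=-JA_x^\top,\qquad J^\top C_2^\top C_2J=B_1B_1^\top,\qquad
J^\top C_1^\top C_1J=B_2B_2^\top .
\end{equation}

Assume that $A_x$ has no eigenvalue on the imaginary axis. This is the rank
assumption of \cite[Theorem~7]{ZP26}. Choose real matrices $L_+$ and $L_-$,
each with orthonormal rows and with $2n$ rows between them, such that
\begin{equation}\label{eq:L}
L_+A_x=A_+L_+,\qquad L_-A_x=A_-L_-,\qquad
-A_+\text{ and }A_-\text{ are Hurwitz.}
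\end{equation}
They can be read off from two oppositely ordered real Schur decompositions of
$A_x$. Let $S,T,U,V$ be the unique solutions of
\begin{equation}\label{eq:Lyap}
\begin{aligned}
A_+S+SA_+^\top&=L_+B_2B_2^\top L_+^\top, &\qquad
A_-U+UA_-^\top&=-L_-B_1B_1^\top L_-^\top,\\
A_+T+TA_+^\top&=L_+B_1B_1^\top L_+^\top, &
A_-V+VA_-^\top&=-L_-B_2B_2^\top L_-^\top .
\end{aligned}
\end{equation}
Finally, put
\begin{equation}\label{eq:Gamma}
M=S-\frac{T}{\gamma^2},\qquad N=U-\frac{V}{\gamma^2},\qquad
R=\frac1\gamma JL_-^\top,\qquad
\Gamma=\bmat{M&L_+R\\ (L_+R)^\top&N}.
\end{equation}

\begin{thm}\label{thm:main}
Assume that the matrix $A_x$ of the plant \eqref{eq:plant} has no imaginary
eigenvalue. A quantum controller achieving the level $\gamma$, in the sense of
Definition~\ref{def:adm}, exists if and only if $\Gamma>0$. In that case it
can be chosen with $n$ oscillators.
\end{thm}

\begin{proof}
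\emph{Step 1: a matrix identity.}
By Eqs.~\eqref{eq:quantum} and \eqref{eq:L}, $A_yR=-RA_-^\top$. Let
\[
F=-\diag(A_+^\top,A_-^\top),\qquad
G_w=\bmat{\gamma^{-2}B_1^\top L_+^\top&\ -C_2R},\qquad
G_z=\bmat{-B_2^\top L_+^\top&\ C_1R}.
\]
Then
\begin{equation}\label{eq:key}
\Gamma F+F^\top\Gamma=\gamma^2G_w^\top G_w-G_z^\top G_z .
\end{equation}
Indeed, its blocks are
\begin{subequations}
\begin{align}
-A_+M-MA_+^\top&=L_+(\gamma^{-2}B_1B_1^\top-B_2B_2^\top)L_+^\top,
\label{eq:M}\\
-A_-N-NA_-^\top&=R^\top(\gamma^2C_2^\top C_2-C_1^\top C_1)R,
\label{eq:N}\\
-A_+L_+R-L_+RA_-^\top&=L_+(B_2C_1-B_1C_2)R .\label{eq:off}
\end{align}
\end{subequations}
The first two follow from Eqs.~\eqref{eq:Lyap} and \eqref{eq:quantum}. Both
sides of the third equal $L_+(A_y-A_x)R$.

\medskip
\emph{Step 2: the controller.}
Suppose $\Gamma>0$, so that $M>0$. Define $\Phi_+$ and $\Phi_-$ by
\begin{equation}\label{eq:Phi}
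\Gamma\bmat{\Phi_+\\ \Phi_-}=\gamma^2G_w^\top .
\end{equation}
The first block row says that $L_+(B_1-R\Phi_-)=M\Phi_+$. Take the observer
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\dot x_K&=A_yx_K+B_1y+B_2u-R\Phi_-\nu, &\qquad a&=M^{-1}L_+x_K,\\
u&=-C_1x_K-B_2^\top L_+^\top a, &
\nu&=y-C_2x_K-\gamma^{-2}B_1^\top L_+^\top a,
\end{aligned}
\end{equation}
which has the form \eqref{eq:K} with $A_K$ of size $2n$. Substituting for $u$
and $y$ gives
\begin{equation}\label{eq:xK}
\dot x_K=A_xx_K+(\gamma^{-2}B_1B_1^\top-B_2B_2^\top)L_+^\top a
+(B_1-R\Phi_-)\nu .
\end{equation}
Multiply Eq.~\eqref{eq:xK} by $M^{-1}L_+$ and use Eq.~\eqref{eq:M}. Also
subtract the observer from the second form in Eq.~\eqref{eq:two}. With
$e=x-x_K$, the closed loop then satisfies
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot a&=-A_+^\top a+\Phi_+\nu, &\qquad
w&=\gamma^{-2}B_1^\top L_+^\top a-C_2e+\nu,\\
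\dot e&=A_ye+R\Phi_-\nu, & z&=-B_2^\top L_+^\top a+C_1e .
\end{aligned}
\end{equation}

\emph{Step 3: stability and attenuation.}
Consider a complex closed-loop solution in which all signals are constant
vectors times $e^{st}$, with $\operatorname{Re}s\ge0$. We use the same letters
for these vectors, and claim that
\begin{equation}\label{eq:claim}
|z|<\gamma|w|\quad\text{unless}\quad (x,x_K,w)=0 .
\end{equation}
The matrix $A_y$ is similar to $-A_x^\top$, and on the range of the injective
matrix $R$ it acts as $-A_-^\top$. Modulo that range it therefore has the
eigenvalues of $-A_+$, and $s$ is not one of them. As $(sI-A_y)e$ lies in the
range of $R$, it follows that $e=R\eta$ for some $\eta$. With
$\zeta=\left[\begin{smallmatrix}a\\ \eta\end{smallmatrix}\right]$,
Eq.~\eqref{eq:loop} becomes
\[
s\zeta=F\zeta+\gamma^2\Gamma^{-1}G_w^\top\nu,\qquad
w=G_w\zeta+\nu,\qquad z=G_z\zeta .
\]
Multiply the first equation by $2\zeta^\dagger\Gamma$, take real parts, and
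use Eq.~\eqref{eq:key}. Completing the square gives
\begin{equation}\label{eq:energy}
\gamma^2|w|^2-|z|^2
=\gamma^2|\nu|^2+2(\operatorname{Re}s)\,\zeta^\dagger\Gamma\zeta .
\end{equation}
If $|z|\ge\gamma|w|$, both terms on the right vanish. Then $\zeta=0$, since
otherwise $s$ would be an imaginary eigenvalue of $F$. Hence $w$, $e$ and $a$
are zero. Now $x_K\in\ker L_+$, and Eq.~\eqref{eq:xK} reads $sx_K=A_xx_K$.
Since $A_x$ is Hurwitz on $\ker L_+$, we get $x_K=0$. This proves
\eqref{eq:claim}.

With $w=0$, \eqref{eq:claim} says that the closed loop has no eigenvalue with
$\operatorname{Re}s\ge0$. With $s=\imath\omega$, it says that
$\|T_{w\to z}(\imath\omega)\|<\gamma$ for every real $\omega$. As $T_{w\to z}$
is strictly proper, $\|T_{w\to z}\|_\infty<\gamma$.
Proposition~\ref{prop:PR} completes the proof of sufficiency.

\medskip
\emph{Step 4: necessity.}
Suppose some controller achieves the level $\gamma$. Fix real vectors
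$a_0,\eta_0$, put $a(t)=e^{-A_+^\top t}a_0$ and
$\eta(t)=e^{-A_-^\top t}\eta_0$, and apply the square integrable input
\[
w=-C_2R\eta\quad(t<0),\qquad
w=\gamma^{-2}B_1^\top L_+^\top a\quad(t\ge0).
\]
For $t<0$, the signals $x=R\eta$, $y=0$, $x_K=0$, $u=0$ solve the closed-loop
equations and decay as $t\to-\infty$. They are therefore the response to $w$,
and Eq.~\eqref{eq:N} gives
\[
\frac{d}{dt}\,\eta^\top N\eta=\gamma^2|w|^2-|z|^2\qquad(t<0).
\]
For $t\ge0$, let $f=B_2^\top L_+^\top a$. By Eq.~\eqref{eq:M} and the first
form in Eq.~\eqref{eq:two},
\[
\frac{d}{dt}\,a^\top Ma=\gamma^2|w|^2-|f|^2,\qquad
\frac{d}{dt}\,a^\top L_+x=\gamma^2|w|^2+f^\top z .
\]
All signals decay exponentially as $t\to+\infty$, and $x(0)=R\eta_0$.
Integrating the three relations yields
\[
\bmat{a_0\\-\eta_0}^\top\Gamma\bmat{a_0\\-\eta_0}
=\int_{-\infty}^{\infty}\bigl(\gamma^2|w|^2-|z|^2\bigr)\,dt
+\int_0^\infty|z+f|^2\,dt .
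\]
By Plancherel's theorem the right side is positive, unless $w=0$ and
$z+f=0$. In that case the response is zero, so $\eta_0=0$ and $f=0$. Then, by
Eq.~\eqref{eq:two}, $a(t)^\top L_+\tilde x(t)$ is constant along every
unforced closed-loop solution $(\tilde x,\tilde x_K)$. It tends to zero and
$\tilde x(0)$ is arbitrary, so $a_0=0$. Hence $\Gamma>0$.
\end{proof}

The corrected form of \cite[Theorem~7]{ZP26} follows at once. It needs only
Steps 1--3.

\begin{cor}\label{cor:ZP}
Assume that $A_x$ has no imaginary eigenvalue. A quantum controller achieving
the level $\gamma$ exists if
\begin{equation}\label{eq:suff}
S-\frac{T}{\gamma^2}>0,\qquad U-\frac{V}{\gamma^2}>0,\qquad
\smin\Bigl(S-\frac{T}{\gamma^2}\Bigr)\,
\smin\Bigl(U-\frac{V}{\gamma^2}\Bigr)>\frac1{\gamma^2}.
\end{equation}
\end{cor}

\begin{proof}
Since $\|L_+R\|\le1/\gamma$, the quadratic form of $\Gamma$ at $(a,\eta)$ is at
least $\smin(M)|a|^2-2|a||\eta|/\gamma+\smin(N)|\eta|^2$. This is positive
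unless $(a,\eta)=0$.
\end{proof}

\begin{rem}\label{rem:printed}
Ref.~\cite{ZP26} uses a single Schur decomposition
\[
WA_xW^\top=\bmat{A_{x1}&A_{x2}\\0&A_{x3}},\qquad W=\bmat{W_1\\W_2},
\]
with $A_{x1}$ and $-A_{x3}$ Hurwitz. Its Lyapunov equations are
Eq.~\eqref{eq:Lyap} with $(W_1,A_{x1})$ in place of $(L_-,A_-)$ and
$(W_2,A_{x3})$ in place of $(L_+,A_+)$. Theorem~7 there asserts that a
controller exists if $S,T,U,V,M,N>0$ and
\[
\text{(a)}\ \ \smin(M)\smin(N)<\gamma^2,\qquad
\text{(b)}\ \ A_{x2}N+NA_{x2}^\top=0 .
\]
Both (a) and (b) need repair.
\begin{itemize}
\item The condition derived in \cite[Eq.~(49)]{ZP26} is
$\|M^{-1}\|\,\|N^{-1}\|<\gamma^2$. This is the last inequality in
Eq.~\eqref{eq:suff}, and it is not equivalent to (a).
Section~\ref{sec:dpa} shows that the theorem fails with (a), even when
$A_{x2}=0$.
\item For the solution proposed there, the off-diagonal block of
\cite[Eq.~(39)]{ZP26} is $-N^{-1}A_{x2}$. The argument thus requires
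$A_{x2}=0$, which is stronger than (b). Section~\ref{sec:two} shows that the
theorem fails with (b), even after (a) is repaired.
\end{itemize}
If $A_{x2}=0$, we may take $L_-=W_1$ and $L_+=W_2$. The two sets of Lyapunov
equations then coincide, and Corollary~\ref{cor:ZP} gives the repaired
theorem. With $L_-$ chosen as in Eq.~\eqref{eq:L}, no hypothesis on $A_{x2}$
is needed.
\end{rem}

\begin{rem}
Put $X=L_+^\top M^{-1}L_+$ and $Y=RN^{-1}R^\top$. By Eqs.~\eqref{eq:Phi} and
\eqref{eq:ctrl}, the controller has $B_K=B_1-R\Phi_-$ and satisfies
\begin{gather*}
C_K=-C_1-B_2^\top X,\qquad (I-YX)B_K=B_1+\gamma^2YC_2^\top,\\
A_K=A+B_2C_K-B_KC_2+\gamma^{-2}(B_1-B_K)B_1^\top X .
\end{gather*}
These are the central controller formulas used in Ref.~\cite{ZP26}, so the
direct proof leads to the same design.
\end{rem}

\section{Coherent feedback $H^\infty$ control: the passive case}
\label{sec:passive}

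As in \cite[Section~4]{ZP26}, consider a passive plant with $H=0$. In real
quadratures, passivity of the couplings means that $C_i^\sharp=C_i^\top$ for
$i=1,2$. The off-diagonal block of $\Gamma$ then vanishes, and we recover the
inequalities of \cite[Theorem~12]{ZP26}. We do not require the controller to
be passive.

\begin{cor}\label{cor:passive}
Let the plant be passive with $H=0$, and let $A_x$ be nonsingular. A quantum
controller achieving the level $\gamma$ exists if and only if $M>0$ and $N>0$.
Equivalently, $\gamma^2>\tau/(1+\tau)$, where $\tau=\max\{\|T\|,\|V\|\}$.
\end{cor}

\begin{proof}
The matrix $A_x=\frac12(B_2B_2^\top-B_1B_1^\top)$ is symmetric and commutes
with $J$. Its positive and negative spectral subspaces are therefore
orthogonal and $J$-invariant, so $L_+R=0$. Theorem~\ref{thm:main} gives the
first assertion. Subtracting the equations in \eqref{eq:Lyap} in pairs, and
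using uniqueness, gives $S-T=I$ and $U-V=I$. Thus $M=I+(1-\gamma^{-2})T$ and
$N=I+(1-\gamma^{-2})V$ with $T,V\ge0$, and the second assertion follows.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: empty cavity}

Take $n=1$, $H=0$, $C_1=\sqrt{\kappa_u}\,I$ and $C_2=\sqrt{\kappa_w}\,I$, with
$\kappa_u>\kappa_w>0$. Then $A_x=\frac12(\kappa_u-\kappa_w)I$, the blocks
associated with $L_-$ are absent, and $T=\kappa_w(\kappa_u-\kappa_w)^{-1}I$. By
Corollary~\ref{cor:passive}, the achievable levels are exactly those with
$\gamma>\sqrt{\kappa_w/\kappa_u}$. This agrees with
\cite[Section~5.1]{ZP26}.

\subsection{Example 2: degenerate parametric amplifier}\label{sec:dpa}

Keep these couplings, with any $\kappa_u,\kappa_w>0$, and add a pump
$JH=\frac12\diag(\epsilon,-\epsilon)$. Put $\delta=\kappa_u-\kappa_w$ and
suppose $\epsilon>|\delta|$. Then
$A_x=\frac12\diag(\delta+\epsilon,\delta-\epsilon)$, so we take
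$L_+=[\,1\ \ 0\,]$ and $L_-=[\,0\ \ 1\,]$. This gives $L_+R=1/\gamma$ and
\[
M=\frac{\kappa_u-\gamma^{-2}\kappa_w}{\epsilon+\delta},\qquad
N=\frac{\kappa_w-\gamma^{-2}\kappa_u}{\epsilon-\delta},\qquad
\gamma^2MN=\frac{\kappa_u\kappa_w(\gamma-\gamma^{-1})^2-\delta^2}
{\epsilon^2-\delta^2}.
\]
The numbers $M$ and $N$ can both be positive only if $\gamma>1$, and both
negative only if $\gamma<1$. By Theorem~\ref{thm:main}, the level $\gamma$ is
therefore achievable if and only if
\begin{equation}\label{eq:dpa}
\gamma-\frac1\gamma>\frac{\epsilon}{\sqrt{\kappa_u\kappa_w}} .
\end{equation}

Now let $\kappa_u=\kappa_w=\epsilon=1$ and $\gamma=3/2$. In the notation of
Remark~\ref{rem:printed},
\[
A_{x2}=0,\qquad S=T=U=V=1,\qquad M=N=\tfrac59 .
\]
Every printed hypothesis of \cite[Theorem~7]{ZP26} holds. But
$\gamma-\gamma^{-1}=5/6<1$, so no controller achieves this level.

\subsection{Example 3: a two-mode plant}\label{sec:two}

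Let $n=2$ and $\gamma=1$, and write $j=J_1$. With blocks of size $2\times2$,
take
\[
H=-\bmat{0&I\\I&0},\qquad
B_1=\bmat{2I&0&j^\top&0\\0&I&0&0},\qquad
B_2=\bmat{I&0&0&0\\0&3I&0&0},
\]
and set $C_1=-B_2^\sharp$, $C_2=-B_1^\sharp$. Then $C_1^\sharp C_1=0$ and
\[
C_2^\sharp C_2=\bmat{0&-4j\\0&0},\quad A_x=\bmat{-I&2j\\0&I},\quad
B_1B_1^\top=\diag(5I,I),\quad B_2B_2^\top=\diag(I,9I).
\]
With $W=I$, the Lyapunov equations of Ref.~\cite{ZP26} give $S=\frac92I$,
$T=\frac12I$, $U=\frac52I$ and $V=\frac12I$. Hence $M=4I$ and $N=2I$.
Condition (b) holds because $j$ is skew-symmetric, and the repaired inequality
reads $8>1$.

However, Eq.~\eqref{eq:L} holds with $L_-=2^{-1/2}[\,I\ \ {-j}\,]$ and
$A_-=-I$. Eq.~\eqref{eq:Lyap} then gives $U=\frac32I$ and $V=\frac52I$, so the
lower right block of $\Gamma$ is $-I$. By Theorem~\ref{thm:main}, no
controller achieves the level $1$.

\section{Conclusions}\label{sec:concl}

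For the quantum plants of Ref.~\cite{ZP26}, with no imaginary eigenvalue of
$A_x$ and with additional vacuum inputs allowed, the coherent $H^\infty$
problem is solvable exactly when $\Gamma>0$. This corrects the
Lyapunov criterion of that paper and makes it exact. The same matrix $\Gamma$
tests solvability, determines the controller gains, and certifies the closed
loop through Eq.~\eqref{eq:energy}. We have not addressed synthesis with a
prescribed number of vacuum inputs.

\end{document}
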